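# When Does a Larger Fairness Weight Make Exposure Fairer? Regularization Paths of Provider Fair Re-ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Provider fair re-ranking maximizes user utility plus $\lambda$ times a fairness regularizer. Raising $\lambda$ never lowers the regularizer. We ask whether it also makes exposure more equal, and whether providers keep the support they have received. We study the offline program with randomized lists and arbitrary user masses.

Max-min fairness and separable concave regularizers always give nested Lorenz curves. For $n\ge5$ equally weighted providers, we determine all rank-additive regularizers with this property. The Gini index is not among them: an arbitrarily small increase of its weight can raise the largest provider's share from about $1/\sqrt n$ to about $1-1/\sqrt n$, and this is asymptotically the worst case.

For $n\ge4$, we also classify the continuous symmetric concave functions of exposure shares, maximized only at equality, under which no provider's exposure first rises and then falls. Up to increasing transformations they form a one-parameter family, with max-min fairness at one end and the Hoover index at the other. Finally, for proportion fairness with deterministic lists and equal weights, we find the exact worst-case number of linear pieces of the optimal value as a function of $\lambda$.

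## 1 Introduction

A recommender system distributes exposure among providers, and weak providers may leave if they receive too little. Xu et al. [1] model this as resource allocation with a fairness regularizer of weight $\lambda$. They compare two regularizers, proportion fairness (PF) and max-min fairness (MMF), by solving the offline program for several values of $\lambda$ and drawing the Lorenz curves of exposure [1, Figure 3]. They argue for MMF because it helps the weakest providers first.

Such a figure invites us to read $\lambda$ as a dial for equality. The usual scalarization argument supports much less: it shows that one number, the value of the regularizer, is monotone in $\lambda$. Two questions remain.

* **Can the Lorenz curves cross?** If they can, a platform that asks for more fairness may leave its poorest providers with less.
* **Can support be taken back?** A provider that gains from one increase of $\lambda$ may lose from the next, even when the curves are nested.

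The answers depend on the regularizer. MMF and PF both pass the first test, while the Gini index fails it. Of these three, only MMF passes the second.

The contributions of this paper are as follows.

(1) We prove nesting for every sum of a separable concave term, a concave reward for the minimum and a convex penalty on the maximum. For $n\ge5$ equally weighted providers, we characterize the rank-additive regularizers that are nested (Theorems 1 and 2).

(2) For $n\ge4$, we characterize the regularizers that never take support back, among all continuous symmetric concave functions of exposure shares that are maximized only at equality. They fill the gap below a fixed poverty line and then proceed by MMF (Theorem 3).

(3) For PF with deterministic lists and equal weights, we show that every chain of Lorenz curves occurs in some market. This gives the exact worst-case complexity of the path (Theorem 4).

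(4) We determine, up to $O(1/n)$, how much a larger Gini weight can increase the largest exposure share (Theorem 5).

## 2 Related Work

Regularized allocation is studied by Balseiro et al. [2] and applied to provider fairness in [1]. Do et al. [3] use additive welfare functions to produce Lorenz-efficient rankings. Do and Usunier [4] optimize generalized Gini functions [14] and show that, as their weights vary, they generate all Lorenz-efficient rankings. Lorenz efficiency is a property of a single solution, whereas we compare solutions at different values of $\lambda$. Xu et al. [5] study the continuity and the accuracy loss of a fairness parameter, and compare Lorenz curves empirically. A recent guarantee for a fairness weight [6, Theorem 4] concerns a scalar surrogate.

The closest mathematical results concern the end of the path. Network flow polytopes and submodular base polytopes contain a point that Lorenz-dominates all others [7, 8, 9]. This describes the case in which utility is ignored. Our positive results order the whole path, for arbitrary scores. Their starting point, the exchange of part of a flow between two optima, is standard in network comparative statics [10] and discrete convex analysis [11]. The quadratic case is close in spirit to the majorization estimates for completely accretive operators [12].

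In welfare economics, Bosmans [13] shows that the Arrow–Pratt comparison of inequality aversion conflicts with a comparison based on the Lorenz order. Our positive results rely on the flow structure of re-ranking. We know of no earlier version of the classifications in Theorems 2 and 3.

## 3 Provider Fair Re-ranking

A *market* has providers $p\in[n]$ with disjoint item sets $\mathcal I_p$ and weights $\gamma_p>0$, and finitely many users. User $t$ has a mass $m_t>0$, a list size $K_t$ and real scores $s_{ti}$. An *allocation* consists of numbers $x_{ti}\in[0,1]$ with $\sum_i x_{ti}=K_t$, the probabilities that item $i$ is shown to user $t$. Define

$$U(x)=\sum_{t,i}m_ts_{ti}x_{ti},\qquad e_p=\sum_t m_t\sum_{i\in\mathcal I_p}x_{ti},\qquad z_p=e_p/\gamma_p .$$

For a continuous regularizer $r$ and $\lambda\ge0$, we consider

$$\max_x\ U(x)+\lambda\, r(z)\qquad\text{s.t. } e\le\gamma, \tag{1}$$

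which we assume feasible. The *integral program* has $m_t=1$ and $x_{ti}\in\{0,1\}$. With $K_t=K$ it is the program of [1], after the factor $1/T$ is absorbed into $\lambda$. The regularizers of [1] are

$$\text{PF: } r(z)=\sum_p\log(1+z_p),\qquad \text{MMF: } r(z)=\min_p z_p .$$

Let $N=\sum_t m_tK_t$. A market is *normalized* if every $\gamma_p=N$, as in [1, Figure 3]. Then the caps are vacuous, and $z$ is the vector of exposure shares, a point of the probability simplex $\mathcal S$.

Write $z_{(1)}\le\dots\le z_{(n)}$ for the sorted coordinates, and $L_k(z)=z_{(1)}+\dots+z_{(k)}$. We say that $z'$ *dominates* $z$ if

$$\sum_p\gamma_p\varphi(z'_p)\le\sum_p\gamma_p\varphi(z_p)\quad\text{for every convex }\varphi:\mathbb R\to\mathbb R .$$

For equal weights and equal totals, this means $L_k(z')\ge L_k(z)$ for all $k$ [16]. That is, the Lorenz curve of $z'$ is nowhere below that of $z$.

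**Nesting.** A regularizer is *nested* on a class of markets if the following holds in each of them, for all $0\le\lambda<\lambda'$. Every optimal $z$ at $\lambda$ is dominated by some optimal $z'$ at $\lambda'$, and every optimal $z'$ at $\lambda'$ dominates some optimal $z$ at $\lambda$.

**Take-backs.** A regularizer *has a take-back* if there are a normalized market, a provider $p$ and weights $0\le\lambda_0<\lambda_1<\lambda_2$ such that every optimum at $\lambda_1$ gives $p$ strictly more exposure than every optimum at $\lambda_0$ and every optimum at $\lambda_2$.

Under these definitions, tie-breaking alone cannot cause a failure.

## 4 Our Results: The Path of the Fairness Weight

### 4.1 Regularizers with nested Lorenz curves

**Theorem 1 (Nested Curves).**

*(a) Let $f,g,h$ be continuous on $[0,1]$, with $g$ nondecreasing, $h$ nonincreasing, and $f$, $f+g$, $f+h$ concave. Put $\omega_p=\gamma_p/\min_q\gamma_q$. Then*

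$$r(z)=\sum_p\omega_pf(z_p)+g(\min z)+h(\max z) \tag{2}$$

*is nested on all markets.*

*(b) In the integral program with equal weights, MMF is nested. If $r(z)=\sum_pf(z_p)$ with $f$ strictly concave, then every optimum of that program at $\lambda'$ dominates every optimum at $\lambda<\lambda'$.*

The proof is in Appendix A.2. Part (a) covers MMF with arbitrary weights. With equal weights it covers PF, entropy, the variance and range penalties, and their nonnegative combinations. Hence the curves in [1, Figure 3] are nested for every dataset, up to the choice among tied optima.

For a converse, call $r$ *rank-additive* if

$$r(z)=\sum_{k=1}^n f_k(z_{(k)}),$$

where each $f_k$ is continuous and concave on $[0,1]$ and each $f_k-f_{k+1}$ is nondecreasing. This class contains the separable concave regularizers. It also contains the generalized Gini functions $\sum_ku_kz_{(k)}$ with $u_1\ge\dots\ge u_n$.

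**Theorem 2 (Classification of Nested Regularizers).** *Let $n\ge5$. A rank-additive regularizer is nested on markets with equal weights if and only if $f_2,\dots,f_{n-1}$ differ only by constants. In particular, a generalized Gini function is nested if and only if $u_2=\dots=u_{n-1}$.*

The proof is in Appendix A.3. Only the lowest and the highest rank may receive special treatment. The Gini index is therefore not nested, and neither is $L_k$ for $2\le k\le n-2$. For example, [1] reports the exposure of the bottom 60% of ten providers. Using that statistic as the regularizer would allow the curves to cross.

Intuitively, a rank-dependent regularizer tends to keep tied providers tied. When a tied middle group moves up, some members may take exposure from the richest provider while others take it from the poorest.

### 4.2 Regularizers without take-backs

For a poverty line $v\in[0,1/n]$, define on $\mathcal S$

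$$\Phi_v(z)=(\min z-v)_+-\sum_p(v-z_p)_+=\min_{\emptyset\ne S\subseteq[n]}\ \sum_{p\in S}(z_p-v). \tag{3}$$

This function is symmetric and concave, and the uniform vector is its only maximizer. While some provider is below $v$, it is minus the total poverty gap. Otherwise it is MMF up to a constant. In particular $\Phi_0$ is MMF, and $-\Phi_{1/n}=\frac12\sum_p|z_p-1/n|$ is the Hoover index.

**Theorem 3 (Classification of Regularizers without Take-backs).** *Let $n\ge4$. Let $r$ be continuous, symmetric and concave on $\mathcal S$, with the uniform vector as its only maximizer. Then $r$ has no take-back if and only if $r=g\circ\Phi_v$ for some $v\in[0,1/n]$ and some strictly increasing $g$.*

The proof is in Appendix A.4. No additivity or smoothness is assumed.

The theorem separates the two regularizers of [1]. PF strictly increases under every small transfer from a richer to a poorer provider. No $\Phi_v$ does, so PF has take-backs, while MMF has none. The theorem also lists the alternatives to MMF under these assumptions: apart from an increasing transformation, the platform can choose only the poverty line.

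### 4.3 The complexity of the path

In the integral program, the optimal value $W(\lambda)$ is convex and piecewise linear. Its pieces correspond to the vertices of the convexified frontier between utility and fairness. For MMF in a normalized market there are at most $\lfloor N/n\rfloor+1$ pieces, one for each possible minimum exposure. For PF the answer is as follows.

**Theorem 4 (Every Chain Occurs).** *Consider the integral program on normalized markets with $n$ providers and $N$ slots. Let $r(z)=\sum_pf(z_p)$ with $f$ strictly concave.*

*Let $e^0,\dots,e^J$ be distinct nondecreasing vectors in $\mathbb Z_{\ge0}^n$ with sum $N$, each dominating the previous one. Then some market with $K=1$ has $e^j$ as its unique optimal exposure vector at $\lambda_j$, for some $0<\lambda_0<\dots<\lambda_J$.*

*Consequently, the largest possible number of linear pieces of $W$ on $(0,\infty)$ equals the largest size of a chain in the dominance order on partitions of $N$ into at most $n$ parts.*

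The proof is in Appendix A.5. The answer does not depend on $f$. The longest chain among all partitions of $N$ has $(1+o(1))(2N)^{3/2}/3$ elements [15], so this is the answer when $n\ge N$.

## 5 Case Study: The Gini Regularizer

In this section weights are equal and $r(z)=-\sum_{p<q}|z_p-z_q|$. Total exposure is fixed, so $r$ is a negative multiple of the Gini index.

### 5.1 A small market

Take five providers with one item each, eight users and $K=1$.

* Providers 2, 3 and 4 each have one user who accepts only that provider. Provider 5 has two such users.
* One user prefers provider 2 and accepts provider 1 at a utility loss of 1.
* Two users prefer provider 5. One accepts provider 3 and the other accepts provider 4, each at a loss of 1.

All other choices have prohibitively low scores. Scale $\lambda$ so that the penalty is $\lambda\sum_{p<q}|e_p-e_q|$. The integral optima are:

| Range of $\lambda$ | Exposure | Utility loss | Sum of pairwise gaps |
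|---|---|---|---|
| $(0,1/6)$ | $(0,2,1,1,4)$ | 0 | 18 |
| $(1/6,1/4)$ | $(1,1,1,1,4)$ | 1 | 12 |
| $(1/4,1/2)$ | $(0,2,2,2,2)$ | 2 | 8 |
| $(1/2,1)$ | $(1,1,2,2,2)$ | 3 | 6 |

The other four acceptable allocations have loss 1 and gap sum 14, or loss 2 and gap sum 10. As $\lambda$ passes $1/4$, provider 1 loses all of its exposure.

### 5.2 The worst case

**Theorem 5 (Failure of the Gini Regularizer).** *Let $n\ge5$. Each of (a) and (b) occurs in some normalized market with unit masses and $K=1$, at weights $\lambda<\lambda'$ whose ratio is as close to 1 as desired. Both optima are unique and integral.*

*(a) For odd $n$, the minimum exposure falls from $n(n-3)/(n-1)^2$ times the mean exposure to zero.*

*(b) With $\kappa=\lceil\sqrt n\rceil$, the largest share rises from $1/\kappa$ to $1-\frac{n-1}{\kappa(n-\kappa+1)}$. The increase is $1-2/\sqrt n+O(1/n)$.*

*Conversely, in every market with equal weights, raising $\lambda$ increases the largest share by at most $(1-1/\sqrt n)^2$.*

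The proof is in Appendix A.6.

## 6 Conclusion

Under MMF, and under PF with equal weights, a larger fairness weight moves exposure upward in the Lorenz order. Under the Gini index it can create a near monopoly. MMF also never takes support back, a property it shares, under the assumptions of Theorem 3, only with the poverty-line regularizers.

These statements concern exact offline optima. We make no claim about individual runs of an online algorithm such as P-MMF. The necessity parts of Theorems 2 and 3 use real user masses, and we have not classified the cases $n\le4$ and $n\le3$, respectively.

## References

[1] C. Xu, S. Chen, J. Xu, W. Shen, X. Zhang, G. Wang, Z. Dong. P-MMF: Provider max-min fairness re-ranking in recommender system. WWW 2023.

[2] S. Balseiro, H. Lu, V. Mirrokni. Regularized online allocation problems: Fairness and beyond. ICML 2021.

[3] V. Do, S. Corbett-Davies, J. Atif, N. Usunier. Two-sided fairness in rankings via Lorenz dominance. NeurIPS 2021.

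[4] V. Do, N. Usunier. Optimizing generalized Gini indices for fairness in rankings. SIGIR 2022.

[5] C. Xu, X. Ye, W. Wang, L. Pang, J. Xu, T.-S. Chua. A taxation perspective for fair re-ranking. SIGIR 2024.

[6] A general incentives-based framework for fairness in multi-agent resource allocation. arXiv:2510.26740, 2025.

[7] A. F. Veinott. Least $d$-majorized network flows with inventory and statistical applications. Management Science 17, 1971.

[8] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. Mathematics of Operations Research 5, 1980.

[9] B. Dutta, D. Ray. A concept of egalitarianism under participation constraints. Econometrica 57, 1989.

[10] F. Granot, A. F. Veinott. Substitutes, complements and ripples in network flows. Mathematics of Operations Research 10, 1985.

[11] K. Murota. *Discrete Convex Analysis*. SIAM, 2003.

[12] P. Bénilan, M. G. Crandall. Completely accretive operators. In *Semigroup Theory and Evolution Equations*, Dekker, 1991.

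[13] K. Bosmans. Comparing degrees of inequality aversion. Social Choice and Welfare 29, 2007.

[14] J. A. Weymark. Generalized Gini inequality indices. Mathematical Social Sciences 1, 1981.

[15] C. Greene, D. J. Kleitman. Longest chains in the lattice of integer partitions ordered by majorization. European Journal of Combinatorics 7, 1986.

[16] A. W. Marshall, I. Olkin, B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, 2011.

[17] R. T. Rockafellar. *Convex Analysis*. Princeton, 1970.

## A Appendix

### A.1 Three lemmas

We write $\mathbf 1_p$ for a unit vector and $\mathbf 1_S$ for an indicator vector. The set of supergradients of $r$ at $a$, relative to its domain, is $\partial r(a)$.

Let $x,x'$ be optimal at $0\le\lambda<\lambda'$, with exposures $e,e'$ and relative exposures $z,z'$. Adding the two optimality inequalities gives

$$r(z')\ge r(z). \tag{4}$$

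Call $p$ a *gainer* if $z'_p>z_p$ and a *loser* if $z'_p<z_p$. Call the pair *tight* if one of $x,x'$ is $\ell_1$-closest to the other among the optima at its own weight. By compactness, every optimum at either weight belongs to a tight pair.

Form a network on users and providers. For $i\in\mathcal I_p$, send $m_t|x'_{ti}-x_{ti}|$ along an arc $t\to p$ if $x'_{ti}>x_{ti}$, and along an arc $p\to t$ if $x'_{ti}<x_{ti}$. Flow is conserved at users, and the net inflow at $p$ is $e'_p-e_p$. Decompose the flow into cycles and paths from losers to gainers. Path $j$ defines a change $d^j$ of allocation that moves exposure $\tau_j>0$ from a loser $q_j$ to a gainer $p_j$.

A *subflow* is $d=\sum_j\theta_jd^j$ with $\theta_j\in[0,1]$. In the integral program we take $\tau_j=1$ and $\theta_j\in\{0,1\}$. Every coordinate and every exposure of $x+d$ and of $x'-d$ lies between its values at $x$ and $x'$, so both are feasible. Let $\delta$ be the change in $z$ caused by $d$, and put

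$$G=r(z+\delta)-r(z),\qquad G'=r(z'-\delta)-r(z').$$

**Lemma 1 (Exchange).** *No subflow has $G'>0$ and $G+G'\ge0$. For a tight pair, no nonzero subflow has $G'\ge0$ and $G+G'\ge0$.*

*Proof.* Replace $x$ by $x+d$ and $x'$ by $x'-d$. Neither objective increases. Since $U$ is linear, the two changes sum to $\lambda(G+G')+(\lambda'-\lambda)G'$. This proves the first claim. Under the second hypothesis both changes vanish, so both new allocations are optimal. Then $\|x'-x-d\|_1<\|x'-x\|_1$ contradicts tightness. ∎

A *transfer* $q\to p$ of size $\tau>0$ is the vector $\tau(\mathbf 1_p-\mathbf 1_q)$.

**Lemma 2 (Realization).** *Let $r$ be concave on $[0,1]^n$ or on $\mathcal S$. Let $w\in\partial r(a)$, $w'\in\partial r(b)$ and $0<\lambda<\lambda'$, and put $\Delta=\lambda'w'-\lambda w$. Suppose that $b-a$ is a sum of transfers $q_j\to p_j$ of sizes $\tau_j$ with $\Delta_{p_j}>\Delta_{q_j}$, in which each $q$ sends at most $a_q$.*

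*Then, for any common weight $\gamma$, some market with $K=1$ has unique optima at $\lambda$ and $\lambda'$, with $z=a$ and $z'=b$. If $\gamma a$ and all $\gamma\tau_j$ are integral, unit masses suffice and both optima are integral.*

*Proof.* Give each provider one item. For each $j$ choose $c_j$ with

$$\lambda(w_{p_j}-w_{q_j})<c_j<\lambda'(w'_{p_j}-w'_{q_j}).$$

Create a user of mass $\gamma\tau_j$ with score $0$ for $q_j$, score $-c_j/\gamma$ for $p_j$, and score $-M$ elsewhere. For each $q$, create a *loyal* user of mass $\gamma(a_q-\sum_{j:q_j=q}\tau_j)$, if this is positive, with score $0$ for $q$ and $-M$ elsewhere.

At $\lambda$, the objective is at most $U(x)+\lambda r(a)+\lambda w\cdot(z-a)$. This bound is maximized when every user $t$ maximizes $s_{tp}+\lambda w_p/\gamma$. For large $M$ that choice is unique: loyal users stay, and user $j$ chooses $q_j$. It gives $z=a$, where the bound is attained. The same argument at $\lambda'$ sends user $j$ to $p_j$ and gives $b$. A user of integer mass can be split into users of unit mass. ∎

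**Lemma 3 (Creating a Take-back).** *In Lemma 2, let $r$ be continuous on $\mathcal S$. Suppose that some provider $p$ sends a transfer and receives none, that $b_p>0$, and that $w_p>w_q$ for some $q$. Then $r$ has a take-back.*

*Proof.* Take $\gamma=1$, so that the market is normalized. The loyal user of $p$ has mass $b_p$. Split off a user of mass $\varepsilon$, and change that user's score for $q$ to a fixed number in $(0,\lambda(w_p-w_q))$.

At $\lambda$, the proof of Lemma 2 still applies, and $p$ receives $a_p$. At weight $0$ the new user chooses $q$, so $p$ receives at most $a_p-\varepsilon$. At $\lambda'$, the objective is jointly continuous in $(\varepsilon,x)$ and the feasible set is fixed and compact. Hence all optimal share vectors tend to $b$ as $\varepsilon\to0$. Since $b_p<a_p$, a small $\varepsilon$ gives a take-back. ∎

### A.2 Proof of Theorem 1

**(a)** It suffices to show that $z'$ dominates $z$ for a tight pair. Call path $j$ *regressive* if $z'_{p_j}>z'_{q_j}$. If no path is regressive, then for convex $\varphi$ with right derivative $\varphi'$,

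$$\sum_p\gamma_p\big(\varphi(z_p)-\varphi(z'_p)\big)\ge\sum_p\varphi'(z'_p)(e_p-e'_p)=\sum_j\tau_j\big(\varphi'(z'_{q_j})-\varphi'(z'_{p_j})\big)\ge0. \tag{5}$$

Suppose that regressive paths exist. Let $d$ be $\varepsilon$ times the sum of all of them, for a small $\varepsilon\in(0,1/2]$. Then $\delta_p=\varepsilon_p(z'_p-z_p)$ with $\varepsilon_p\in[0,\varepsilon]$. We show that $d$ contradicts Lemma 1.

The vector $z'-\delta$ arises from $z'$ by small transfers of exposure from higher to strictly lower coordinates. Such transfers do not decrease the separable term, lower the minimum or raise the maximum. Each of the three terms of (2) therefore contributes a nonnegative amount to $G'$.

To bound $G+G'$, define

$$S_F(a,b;\theta)=F(a+\theta(b-a))+F(b-\theta(b-a))-F(a)-F(b).$$

This is symmetric in $a,b$, and nonnegative for concave $F$ and $\theta\in[0,1]$.

For continuous concave $F$ and $\theta\le1/2$, it also does not decrease when the interval $[a,b]$ is enlarged. Indeed, for $F(y)=-(y-c)_+$ it equals $\big(\min\{c-a,\ b-c,\ \theta(b-a)\}\big)_+$. Every continuous concave function on $[0,1]$ is a uniform limit of affine functions plus nonnegative combinations of such hinges.

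The separable term contributes $\sum_p\omega_pS_f(z_p,z'_p;\varepsilon_p)$ to $G+G'$, and each summand is nonnegative. For the term $g$, put $\ell=\min z$ and $\ell'=\min z'$.

*Case $\ell'\ge\ell$.* Every coordinate of $z+\delta$ is at least $\ell$, so $g$ contributes a nonnegative amount.

*Case $\ell'<\ell$.* Every $q$ with $z'_q=\ell'$ is a loser. All its paths are regressive, since a gainer has $z'_p>z_p\ge\ell$. Thus $\varepsilon_q=\varepsilon$ for these providers, and for small $\varepsilon$,

$$\min(z'-\delta)\ge\ell'+\varepsilon(\ell-\ell'),\qquad \min(z+\delta)\ge\ell-\varepsilon(\ell-\ell').$$

The second inequality uses $z_p+\delta_p=(1-\varepsilon_p)z_p+\varepsilon_pz'_p$. So $g$ contributes at least $S_g(\ell',\ell;\varepsilon)$. Fix one $q$ with $z'_q=\ell'$. As $\omega_q\ge1$ and $z_q\ge\ell$, its separable summand is at least $S_f(\ell',\ell;\varepsilon)$. Together they give at least $S_{f+g}(\ell',\ell;\varepsilon)\ge0$.

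The term $h$ is treated symmetrically. If $\max z'\le\max z$, its contribution is nonnegative. Otherwise we combine it with the summand of one provider attaining $\max z'$. That provider is a gainer, so no summand is used twice. Hence $G+G'\ge0$, the desired contradiction.

**(b)** For MMF, take a tight pair. By (4), $\min e'\ge\min e$, so every subflow has $G\ge0$. A regressive path has $e'_{p_j}-1\ge e'_{q_j}$, and hence $G'\ge0$. Lemma 1 excludes such a path, and (5) applies.

For strictly concave $f$, take any pair of optima. Every subflow has $G+G'\ge0$, because $S_f\ge0$. A path with $e'_{p_j}\ge e'_{q_j}+2$ would have $G'>0$. Thus $e'_{p_j}-1\le e'_{q_j}$ for all $j$. For convex $\varphi$, put $D(k)=\varphi(k+1)-\varphi(k)$, which is nondecreasing. Then

$$\sum_p\big(\varphi(e_p)-\varphi(e'_p)\big)\ge\sum_j\big(D(e'_{q_j})-D(e'_{p_j}-1)\big)\ge0 .\qquad∎$$

### A.3 Proof of Theorem 2

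If $f_2,\dots,f_{n-1}$ differ by constants, apply Theorem 1(a) with $f=f_2$, $g=f_1-f_2$ and $h=f_n-f_2$.

For the converse, adjacent exchanges show that $r(z)=\min_\pi\sum_kf_k(z_{\pi(k)})$, where $\pi$ ranges over permutations. So $r$ is concave, and each minimizing permutation supplies supergradients.

Suppose that $f_2,\dots,f_{n-1}$ do not differ by constants. Then $f_2-f_{n-1}$ is nondecreasing and nonconstant. Concave functions are locally Lipschitz on $(0,1)$, so there is $c\in(0,1)$ at which all $f_k$ are differentiable and $f_2'(c)>f_{n-1}'(c)$.

Choose $a=(a_1,c,\dots,c,a_n)$ with $0<a_1<c<a_n<1$ such that $f_1'(a_1)$ and $f_n'(a_n)$ exist. Put $u_k=f_k'(a_k)$. Then $u_1\ge u_2>u_{n-1}\ge u_n$. Let $\Sigma=u_2+\dots+u_{n-1}$, and let $\bar w$ be $u$ with its middle entries replaced by their mean.

Every permutation of the middle entries of $u$ gives a supergradient at $a$. These entries are not all equal, so the convex hull of their permutations contains a neighborhood of its center in the hyperplane of sum $\Sigma$. Therefore, if $y_1=u_1$, $y_n=u_n$ and $y_2+\dots+y_{n-1}=\Sigma$, then for small $\eta>0$,

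$$w:=\bar w-\eta(y-\bar w)\in\partial r(a),\qquad (1+\eta)\bar w-w=\eta y. \tag{6}$$

Since $n\ge5$ and $u_1>u_n$, we have $u_1+(n-3)u_n<(n-3)u_1+u_n$. At least one of the following cases holds.

*Case $\Sigma>u_1+(n-3)u_n$.* Choose $y_2>u_1$ and $y_3,\dots,y_{n-1}>u_n$. Obtain $b$ from $a$ by the transfers $1\to2$ and $n\to k$ for $3\le k\le n-1$, all of a small size $\tau$. The minimum falls.

*Case $\Sigma<(n-3)u_1+u_n$.* Choose $y_{n-1}<u_n$ and $y_2,\dots,y_{n-2}<u_1$. Use the transfers $n-1\to n$ and $k\to1$ for $2\le k\le n-2$, all of size $\tau$. The maximum rises.

In both cases the middle entries of $b$ are equal, and every transfer goes toward a strictly larger entry of $y$. Take the right derivatives $f_k'(b_k)$ and average the middle ones to get $w'\in\partial r(b)$. As $\tau\to0$ we have $w'\to\bar w$, so $(1+\eta)w'-w\to\eta y$ by (6). For small $\tau$, Lemma 2 applies with $\lambda=1$ and $\lambda'=1+\eta$. Its unique optima give $a$ and $b$, and $b$ does not dominate $a$. ∎

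### A.4 Proof of Theorem 3

#### Sufficiency

Let $r=g\circ\Phi_v$, and put $\ell(z)=\max(v,\min z)=v+\Phi_v(z)_+$. By (4), $\Phi_v$ and $\ell$ are nondecreasing in $\lambda$ along optima. We claim that for a tight pair,

$$z'_p\le\ell(z')\le z'_q\quad\text{for every gainer }p\text{ and every loser }q. \tag{7}$$

By Lemma 1, no nonzero subflow satisfies both $\Phi_v(z+\delta)\ge\Phi_v(z)$ and $\Phi_v(z'-\delta)\ge\Phi_v(z')$.

First let $\min z'\ge v$. The claim for losers is immediate. Suppose that a path $q\to p$ has $z'_p>\min z'$, and take a small multiple of it. Removing it from $z'$ does not lower the minimum. Adding it to $z$ lowers only coordinate $q$, which remains at least $z'_q\ge\ell(z')\ge\ell(z)$. Neither change decreases $\Phi_v$, a contradiction.

Now let $\min z'<v$. Then $\Phi_v(z)\le\Phi_v(z')<0$, so $\Phi_v$ is minus the poverty gap near both points. Per unit of exposure, removing a path $q\to p$ from $z'$ and adding it to $z$ change $\Phi_v$ at the respective initial rates

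$$A=\mathbb I[z'_q<v]-\mathbb I[z'_p\le v],\qquad B=\mathbb I[z_p<v]-\mathbb I[z_q\le v].$$

Since $z_p<z'_p$ and $z'_q<z_q$, we have $A+B\ge0$. Rates add over paths, because each coordinate moves in only one direction.

Tightness thus excludes a path with $A=0$. It also excludes having one path with $A=1$ and another with $A=-1$, as we could combine them in equal amounts. If paths exist and all have $A=1$, tightness forces $B=-1$ for all of them. Then $\Phi_v$ has negative derivative at $z$ toward $z'$, and concavity gives $\Phi_v(z')<\Phi_v(z)$, which is false. So every path has $A=-1$, and this is (7).

Given $\lambda_0<\lambda_1<\lambda_2$, take an optimum at $\lambda_1$ and optima closest to it at $\lambda_0$ and $\lambda_2$. Let $z^0,z^1,z^2$ be their shares. If $z^0_p<z^1_p$ and $z^2_p<z^1_p$, then (7) gives $z^1_p\le\ell(z^1)\le\ell(z^2)\le z^2_p$, a contradiction.

#### Necessity

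Suppose that $r$ has no take-back. Let $\Omega=\{z\in\mathcal S:0<z_1<\dots<z_n\}$. The functions $L_1,\dots,L_{n-1}$ are linear coordinates on $\Omega$.

We use two standard facts [17, Theorems 25.5 and 24.5]. A concave function is differentiable on a dense subset of the relative interior of its domain. At such a point, supergradients at nearby points converge to the gradient. On $\mathcal S$, supergradients are taken modulo constants. Each application of Lemma 3 below uses small transfers, $\lambda=1$ and a sufficiently large $\lambda'$.

**Step 1: gradients take two values.** Let $w$ be the gradient at $a\in\Omega$, normalized by $w_n=0$. Applying the supergradient inequality to transpositions of $a$ gives $w_1\ge\dots\ge w_n$. Also $w\ne0$, since $a$ is not a maximizer.

Suppose that $w_1>w_p>0$ for some $p$. Obtain $b$ by a small transfer $p\to1$. Any $w'\in\partial r(b)$ then has $w'_1>w'_p$, and Lemma 3 gives a take-back. Hence $w=\alpha\mathbf 1_{[k]}$ with $\alpha>0$ and $1\le k\le n-1$. We say that $a$ has type $k$.

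On sorted vectors, the tangent plane at a point of type $k$ is an increasing affine function of $L_k$. Let $g_k$ be the infimum of these affine functions on $[0,k/n]$, with $g_k=+\infty$ if type $k$ does not occur. Then $r\le g_k(L_k)$ on $\mathcal S$. If type $k$ occurs, $g_k$ is finite, concave and nondecreasing, and it is continuous on $(0,k/n)$. By density and continuity,

$$r(z)=\min_{1\le k\le n-1}g_k(L_k(z))$$

at every positive nonuniform $z$. Call $k$ *active* at $z$ if it attains this minimum.

If $k$ is active, then $g_k(L_k(z))=r(z)<\max r\le g_k(k/n)$. So $g_k$ is strictly increasing near $L_k(z)$, and its supergradients $\alpha$ there are positive. For sorted $z$ we get $\alpha\mathbf 1_{[k]}\in\partial r(z)$, because $L_k(\tilde z)\le\sum_{p\le k}\tilde z_p$ for every $\tilde z$. Call this a *$k$-supergradient*.

**Step 2: a rule for ties.** *Let $2\le k\le n-1$, and let $a$ be a positive sorted vector whose only tie is $a_k=a_{k+1}$. Then $k$ is not active at all points of $\Omega$ near $a$.*

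Otherwise, by continuity, $k$ is active at $a$ and at the point $b$ obtained by equal small transfers $k\to1$ and $k+1\to1$. Let $w$ be a $k$-supergradient at $a$. Let $w'$ be the average of a $k$-supergradient at $b$ and its image under the exchange of $k$ and $k+1$. By symmetry, $w'\in\partial r(b)$. Since $w'_1>w'_k=w'_{k+1}$, Lemma 3 applies to provider $k$.

**Step 3: a rule for two active indices.** *If $j<k$ are active at $a\in\Omega$, then $k=j+1$. If also $j\ge2$, then near $a$ the set where both are active is $\{z:z_k=a_k\}$.*

If further indices are active, raise their coordinates $L_i$ slightly, so that only $j$ and $k$ remain active. For small $\sigma>0$, define $\sigma'>0$ by

$$g_j(L_j(a)+\sigma)=g_k(L_k(a)+\sigma').$$

Both indices are active at any nearby $b$ with these two values of $L_j$ and $L_k$. Each construction below produces such a $b$.

* Suppose that $k\ge j+2$. Use the transfers $k\to1$ of size $\sigma$ and $n\to j+1$ of size $\sigma'$. Let $w$ be a $k$-supergradient at $a$. Let $w'$ be the average of a $j$-supergradient and a $k$-supergradient at $b$. Then $w'_1>w'_{j+1}=w'_k>w'_n$, and Lemma 3 applies to provider $k$.
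* Suppose that $k=j+1$ and $\sigma'<\sigma$. Use $n\to1$ of size $\sigma'$ and $k\to1$ of size $\sigma-\sigma'$. With $w,w'$ chosen in the same way, Lemma 3 applies to provider $k$.
* Suppose that $k=j+1$, $j\ge2$ and $\sigma'>\sigma$. Use $n\to2$ of size $\sigma'$ and $1\to k$ of size $\sigma'-\sigma$. Let $w$ be a $j$-supergradient at $a$ and $w'$ a $k$-supergradient at $b$. Then $\Delta_k>\Delta_1=\Delta_2>\Delta_n$, and Lemma 3 applies to provider 1.

The first construction shows that $k=j+1$. In particular, at most two indices are ever active on $\Omega$, so no initial perturbation is needed for the second claim. Near $a$, the set where both are active is the graph $L_k=\psi(L_j)$ of the continuous function $\psi=g_k^{-1}\circ g_j$.

If $j\ge2$, the other two constructions show that $\sigma'=\sigma$ for all small $\sigma>0$, at every point of this graph. Thus $\psi(L)-L$ is continuous with right derivative zero, and so it is constant. Since $L_k-L_j=z_k$, the claim follows.

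**Step 4: a threshold for each rank.** Fix $3\le k\le n-1$. Let $R_k$ be the relatively closed subset of $\Omega$ where $k-1$ and $k$ are active. By Step 3, its complement is the disjoint union of two open sets: one where all active indices are at least $k$, and one where all are at most $k-1$.

Each slice $\Omega\cap\{z_k=c\}$ is convex, and by Step 3 its intersection with $R_k$ is open and closed in it. So $R_k$ is a union of whole slices. Their levels form a relatively closed, discrete subset of $(0,1/(n-k+1))$, the range of $z_k$ on $\Omega$.

Near a point of such a slice, $k$ is active just below the slice and $k-1$ just above it. The convex region between two consecutive slices would therefore meet both open sets, which is impossible. There is thus at most one slice. Hence there is $v_k\in[0,1/(n-k+1)]$ such that, on $\Omega$:

* all active indices are at least $k$ if $z_k<v_k$;
* all active indices are at most $k-1$ if $z_k>v_k$;
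* exactly $k-1$ and $k$ are active if $z_k=v_k$.

**Step 5: the thresholds coincide.** Put $v=v_{n-1}$. If $v>1/n$, choose a positive sorted $a$ close to the uniform vector whose only tie is $a_{n-1}=a_n<v$. This contradicts Step 2, so $v\le1/n$.

Suppose inductively that $v_{k+1}=v$, where $3\le k\le n-2$. If $v_k<v$, choose $z\in\Omega$ with $v_k<z_k<z_{k+1}<v$. Its active indices are both at most $k-1$ and at least $k+1$, which is impossible. If $v_k>v$, choose a positive sorted $a$ whose only tie is $a_k=a_{k+1}\in(v,v_k)$. Such a vector exists because $v_k\le1/(n-k+1)$ and $k+1<n$. Then $k$ is active at all nearby points of $\Omega$, contradicting Step 2. So $v_3=\dots=v_{n-1}=v$.

Now let $z\in\Omega$ have $z_3>v$, so that only 1 and 2 can be active. A transfer $3\to n$ that keeps the vector sorted leaves $L_1$ and $L_2$ unchanged. Here we use $n\ge4$.

* If $z_2<v$, transfer until the third coordinate is $v$. There exactly 2 and 3 are active, so $g_2(L_2)<g_1(L_1)$. Thus 2 is active at $z$.
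* If $z_2>v$, transfer until the third coordinate equals $z_2$. If $g_2(L_2)<g_1(L_1)$, then 2 is active at all points of $\Omega$ near the resulting vector, contradicting Step 2. Thus 1 is active at $z$.

We conclude that, at every $z\in\Omega$ with no coordinate equal to $v$, the index

$$k(z)=\max\big(1,\ \#\{p:z_p<v\}\big)$$

is active.

**Step 6: identifying $r$.** Put $H_k(u)=g_k(u+kv)$. At the points just described, $\Phi_v(z)=L_{k(z)}(z)-k(z)v$, so $r(z)=H_{k(z)}(\Phi_v(z))$.

Let $1\le k\le n-2$ and $u\in(-kv,0)$. Since $v\le1/n$, there is $z\in\Omega$ with $L_k(z)=u+kv$ and $z_{k+1}=v$. By continuity, both $k$ and $k+1$ are active there. Hence $H_k(u)=H_{k+1}(u)$.

We may therefore define $g=H_{n-1}$ on $(-(n-1)v,0)$ and $g=H_1$ on $(-v,1/n-v)$. The definitions agree on their overlap, and $g$ is continuous and strictly increasing by Step 1. By symmetry, $r=g\circ\Phi_v$ on a dense subset of $\mathcal S$. Extending $g$ continuously to the endpoints gives the identity on all of $\mathcal S$. ∎

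### A.5 Proof of Theorem 4

Write $r(e)$ for $r(e/N)$. If $r$ is constant on the integer exposure vectors, there is only one partition and the claim is immediate. Otherwise let $\epsilon$ and $R$ be the smallest and largest positive differences between its values on these vectors. Define

$$C_0=0,\qquad \lambda_j=(NC_j+1)/\epsilon,\qquad C_{j+1}=NC_j+\lambda_jR+1 .$$

Both sequences are increasing.

Take $N$ users and one item per provider. Let $p_j(t)$ be the least $k$ with $L_k(e^j)\ge t$. Assigning each user $t$ to $p_j(t)$ gives exposure $e^j$, and dominance gives $p_{j+1}(t)\le p_j(t)$.

Call the pair $(t,p)$ *open at stage $j$* if $p\ge p_j(t)$. An open pair stays open at later stages. Give it score $-C_j$, where $j$ is the first stage at which it is open. Give all other pairs score $-C_{J+1}$.

At $\lambda_j$, the assignment $p_j$ has value at least $\lambda_jr(e^j)-NC_j$. An assignment using a pair that is not open at stage $j$ has value at most $\lambda_j(r(e^j)+R)-C_{j+1}$, which is smaller.

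An assignment using only open pairs sends to providers $1,\dots,k$ only users with $t\le L_k(e^j)$. Its exposure $e$ thus satisfies

$$L_k(e)\le e_1+\dots+e_k\le L_k(e^j)\quad\text{for all }k .$$

If $e\ne e^j$, then $L_k(e)<L_k(e^j)$ for some $k$. Strict concavity of $f$ then gives $r(e)<r(e^j)$ [16]. The value of the assignment is at most $\lambda_j(r(e^j)-\epsilon)$, which is again smaller. So $e^j$ is the unique optimal exposure vector at $\lambda_j$.

The slopes $r(e^j)$ are distinct, so $W$ has at least $J+1$ pieces. Conversely, in any market, choose an optimum in the interior of each piece. These optima have distinct values of $r$, so they give distinct partitions. They form a chain by Theorem 1(b). ∎

### A.6 Proof of Theorem 5

Here $r(z)=\sum_ku_kz_{(k)}$ with $u_k=n+1-2k$. In both constructions, $e$ and $e'$ are sorted and are constant on common blocks of indices. Let $\bar w$ be $u$ averaged over those blocks. It is a supergradient at both $e/N$ and $e'/N$.

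Let $y$ differ from $\bar w$ only on one of these blocks, of size at least two, and have the same sum there. As in (6), for every small $\eta>0$ we obtain $\Delta=\eta y$ with $w'=\bar w$, $\lambda=1$ and $\lambda'=1+\eta$. By Lemma 2 with $\gamma=N$, it remains to choose $y$ so that it strictly increases along each transfer.

**(a)** Write $n=2h+3$, and take

$$e=(h,\dots,h,\,n-1),\qquad e'=(0,\,h+1,\dots,h+1).$$

Provider 1 sends one unit to each of $h$ middle providers. Provider $n$ sends one unit to each of the other $h+1$ middle providers. Averaging over $\{2,\dots,n-1\}$ gives $\bar w=(n-1,0,\dots,0,1-n)$.

We need $h$ middle entries of $y$ above $n-1$ and $h+1$ middle entries above $1-n$, with sum zero. This is possible because the lower bounds sum to $1-n<0$. The mean exposure is $(n-1)(h+1)/n$, which gives the stated ratio.

**(b)** Put $Q=n-\kappa+1$, and take

$$e=(\underbrace{0,\dots,0}_{n-\kappa},\ \underbrace{Q,\dots,Q}_{\kappa}),\qquad e'=(1,\dots,1,\ \kappa Q-n+1).$$

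Provider $Q$ sends one unit to each of the providers $1,\dots,Q-1$. Each of the $\kappa-2$ providers $Q+1,\dots,n-1$ sends $Q-1$ units to provider $n$. Averaging gives $\bar w=\kappa$ on $\{1,\dots,Q-1\}$ and $\bar w=\kappa+1-n$ on $\{Q,\dots,n-1\}$, while $\bar w_n=1-n$.

On the second block we need $y_Q<\kappa$ and $y_{Q+1},\dots,y_{n-1}<1-n$. This is possible when

$$\kappa+(\kappa-2)(1-n)>(\kappa-1)(\kappa+1-n).$$

The inequality is equivalent to $n>(\kappa-1)^2$, which holds. Dividing by $N=\kappa Q$ gives the stated shares.

**Upper bound.** For shares $\pi=e/N$ with largest entry $\theta$, the Gini index is

$$\Gamma(\pi)=\frac1n\sum_{p<q}|\pi_p-\pi_q|=1-\frac1n\sum_{p,q}\min(\pi_p,\pi_q).$$

Since $\min(\pi_p,\pi_q)\ge\pi_p\pi_q/\theta$, we have $\Gamma(\pi)\le1-1/(n\theta)$. Keeping only the pairs that contain one fixed largest coordinate gives $\Gamma(\pi)\ge\theta-1/n$.

By (4), $\Gamma$ does not increase with $\lambda$. If the largest share moves from $\theta$ to $\theta'$, then

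$$\theta'-\theta\le1+\frac1n-\Big(\theta+\frac1{n\theta}\Big)\le\Big(1-\frac1{\sqrt n}\Big)^2 .\qquad∎$$
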